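# On the Expressiveness of Testing Bayesian Networks with a Given Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Testing Bayesian Network (TBN) selects its conditional probability tables after seeing the evidence. Its queries are universal approximators when the graph can be designed for the target function. We ask what a TBN can represent when the graph is given. Under hard evidence, we show that testing amounts to adding edges, which can be found by d-separation. Every TBN over a DAG $G$ induces the joint distribution of a Bayesian network over an augmented DAG $G^*$. With several thresholds per parent state, almost every Bayesian network over $G^*$ arises in this way. With the original single threshold and large enough hidden state spaces, the two models of the evidence have the same equality constraints and coincide near the uniform distribution. Testing therefore preserves conditional independences and Bell's inequalities, but destroys the classical Verma constraint and the instrumental inequality. One testing node can raise the dimension of a model from quadratic to exponential.

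**Keywords:** Bayesian networks, testing Bayesian networks, hidden variables, nested Markov models

## 1. Introduction

A directed acyclic graph (DAG) expresses domain knowledge by ruling out distributions. When all variables are observed, it rules out exactly those that violate d-separation. When some are hidden, it rules out more. The observed distribution must satisfy further equations, called Verma constraints (Robins, 1986; Verma and Pearl, 1990), and inequalities such as those of Bell (1964) and Pearl (1995). These hold however many states the hidden variables have.

Choi, Wang and Darwiche (2018) proposed Testing Bayesian Networks (TBNs) to combine such knowledge with the expressiveness of neural networks. A testing node chooses its conditional probability table (CPT) by comparing the posterior on its parents with thresholds. Their universal approximation theorem builds a graph for each target function. As they note, the graph in an application comes from the domain and may limit what can be learned. This leaves a question: *over a given DAG, what does testing add, and which of the DAG's constraints does it keep?*

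Two later papers come closest. Shen et al. (2019) showed that d-separation remains sound for TBNs. Huang and Darwiche (2021) identified a class of networks and queries in which evidence-dependent CPTs repair missing edges and states, and they used testing to emulate such CPTs. To our knowledge, the distributions available over an arbitrary DAG have not been determined, and the fate of its Verma constraints and inequalities has not been considered.

We answer the question for hard evidence, with any DAG and any placement of evidence and testing nodes. Our first contribution is an augmented DAG $G^*$ that describes the power of testing. No selection rule takes a TBN over $G$ beyond the Bayesian networks (BNs) over $G^*$, and rules with several thresholds reach almost all of them.

Our second contribution concerns the original TBNs, in which each parent state has one threshold and two distributions. These cannot approximate every BN over $G^*$. Yet their distributions on the evidence satisfy exactly the same equations, and near the uniform distribution nothing is lost.

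Section 2 gives background and Section 3 defines $G^*$. Sections 4 and 5 contain the two contributions, Section 6 applies them to particular constraints, and Section 7 concludes. Two longer proofs appear in the appendices.

## 2. Technical Background

Fix a DAG $G$, a nonempty set $\mathbf E$ of *evidence* nodes, and a set of non-root *testing* nodes. Nodes outside $\mathbf E$ are *hidden*. A testing node may be of either kind. Every node has finitely many states, and at least two. An evidence node $Y$ has a fixed number $n_Y$ of states. An instantiation $\mathbf u$ of the parents $\mathbf U$ of a node is a *row* of that node.

### 2.1 Bayesian Networks with Hidden Nodes

Let $\mathcal M(G)$ be the set of marginals on $\mathbf E$ of BNs over $G$, with arbitrary finite hidden state spaces.

For a node $Y$, consider the directed paths of positive length that end at $Y$ and have only hidden interior nodes. Let $L(Y)$ be the set of hidden nodes at which such paths start, and $O(Y)$ the set of evidence nodes at which they start. Both notations extend to sets by taking unions. For evidence nodes, write $Y\leftrightarrow Y'$ if $L(Y)\cap L(Y')\neq\emptyset$.

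The *nested Markov model* $\mathcal N(G)$ consists of the distributions on $\mathbf E$ that satisfy the conditional independences and Verma constraints of $G$. We use the following published results.

**Fact 1** (Meek, 1995). For any DAG and state spaces, some strictly positive BN has exactly the conditional independences given by d-separation.

**Fact 2** (Evans, 2018; Evans and Richardson, 2019). We have $\mathcal M(G)\subseteq\mathcal N(G)$, and the two sets satisfy the same polynomial equations. The positive members of $\mathcal N(G)$ form a smooth manifold of dimension
$$\sum_A\ \prod_{Y\in A}(n_Y-1),$$
where $A$ ranges over a family of subsets of $\mathbf E$ called *parameterizing sets*. For each such $A$ there is a nonempty $\leftrightarrow$-connected set $B\subseteq\mathbf E$ with $B\setminus O(B)\subseteq A\subseteq B\cup O(B)$.

### 2.2 Testing Bayesian Networks

Choi et al. select the CPT of a node using the evidence on its ancestors, and remark that more evidence could be used. We cover both options. Fix a strict partial order $\prec$ that contains the ancestor relation, and let $\mathbf E_X$ be the set of evidence nodes that precede $X$. The original semantics is the *ancestral order*, in which only ancestors precede a node. Examples use this order unless stated otherwise.

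Given an instantiation $\mathbf e$ of $\mathbf E$, visit the nodes in an order compatible with $\prec$. At a testing node $X$, use the CPTs of its predecessors to compute the posterior on its parents given $\mathbf e_X$. A *selection rule* maps this posterior to a CPT. If $\mathbf e_X$ has probability zero, any CPT may be used. The result is a BN over $G$ with distribution $P_{\mathbf e}$.

A rule is *$k$-way* if each row $\mathbf u$ has $k-1$ thresholds and $k$ distributions, one for each interval in which the posterior of $\mathbf u$ can fall. The original TBNs are the case $k=2$. For the use of finer tests to emulate evidence-dependent CPTs, see Huang and Darwiche (2021). A $k$-way node can be implemented by a regular node together with $k-1$ auxiliary two-way nodes, which have the same parents and report one comparison each.

**Definition 1.** The *induced distribution* of a TBN is
$$P(\mathbf e,\mathbf h)=P_{\mathbf e}(\mathbf e,\mathbf h),$$
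where $\mathbf h$ ranges over instantiations of the hidden nodes.

The TBN answers joint and conditional queries with $P(q,\mathbf e)$ and $P(q\mid\mathbf e)$, so $P$ records all its answers under hard evidence on $\mathbf E$. Different entries of $P$ come from different BNs, but Theorem 1 shows that they sum to one.

Let $\mathcal T_k(G)$ be the set of marginals $P(\mathbf E)$ of $k$-way TBNs over $G$, with arbitrary finite hidden state spaces. Let $\mathcal T(G)=\bigcup_k\mathcal T_k(G)$.

## 3. The Augmented DAG

We begin with the *instrumental DAG*. It has evidence nodes $Z\to X\to Y$ and a hidden common parent $H$ of $X$ and $Y$. Pearl (1995) showed that every BN over this DAG satisfies
$$\sum_y\max_z P(x,y\mid z)\le 1\qquad\text{for all }x.\tag{1}$$

Let all nodes be binary, with $Z$ and $H$ uniform. Let $X=1$ with small probability $\delta>0$ when $Z=H=1$, and let $X=0$ otherwise. Given $X=0$, the posterior of $H=1$ is $1/2$ if $Z=0$ and $(1-\delta)/(2-\delta)$ if $Z=1$.

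If $Y$ is testing, one threshold in each row distinguishes these cases, so $Y$ can copy $Z$ whenever $X=0$. The left side of (1) is then $2-\delta/2$. The TBN behaves as though it had an edge $Z\to Y$. The next definition identifies all such edges.

**Definition 2.** Let $R(X)$ be the set of nodes $Z\in\mathbf E_X$ that are not d-separated from $X$ by $\mathbf E_X\setminus\{Z\}$. The *augmented DAG* $G^*$ is obtained from $G$ by adding an edge $Z\to X$ for every testing node $X$ and every $Z\in R(X)$.

The set $R(X)$ consists of the requisite observations of Shachter (1998) and can be found in linear time. For an evidence node $X$ and the ancestral order, it is the set of parents of $X$ in the maximal ancestral graph (Richardson and Spirtes, 2002).

We need a more explicit description. A *chain* from $X$ is a sequence $X=Y_0,Y_1,\dots,Y_l$ with $l\ge1$, in which $Y_i\in\mathbf E_X$ and $L(Y_{i-1})\cap L(Y_i)\ne\emptyset$ for all $i\geq1$. Let $D(X)$ be the set of last nodes of chains from $X$, and let $C(X)=L(X)\cup L(D(X))$. These sets are all computed in $G$.

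The following lemma adapts the factorization of Tian and Pearl (2002). Part (b) shows that tests at other nodes do not enlarge the evidence that is relevant at $X$.

**Lemma 1.** *Let $X$ be a node with parents $\mathbf U$ in $G$.*

*(a) $R(X)=O(X)\cup D(X)\cup O(D(X))$.*

*(b) The parents in $G^*$ of any node in $C(X)\cup D(X)$ lie in $C(X)\cup R(X)$.*

*(c) In a BN over $G^*$, if $P(\mathbf e_X)>0$, then $P(\mathbf U\mid\mathbf e_X)=P(\mathbf U\mid\mathbf r)$, where $\mathbf r$ is the restriction of $\mathbf e$ to $R(X)$.*

**Proof.** Call a walk from $X$ in $G$ *open* if all its later nodes precede $X$, and its interior nodes are colliders exactly when they are evidence nodes. By the walk form of d-separation (Shachter, 1998), $R(X)$ is the set of evidence nodes at which open walks end. The first edge of an open walk points into $X$.

(a) Cut such a walk at its evidence nodes. Each piece has no colliders and starts with an edge into its first node. So either the piece has a hidden source that lies in the $L$-sets of both its ends, or it is a directed path from its last node to its first. Only the final piece can be of the second kind. This gives one inclusion. Joining such pieces gives the other.

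(b) Let $W\in C(X)\cup D(X)$. For the parents of $W$ in $G$, the claim follows from (a). For the added parents, take an open walk from $X$ to $W$ whose last edge points into $W$ if $W\in D(X)$, and out of $W$ if $W\in C(X)$. Appending any open walk from $W$ gives an open walk from $X$. Hence $R(W)\subseteq R(X)$.

(c) The set $\mathbf W=\mathbf E_X\cup L(\mathbf E_X)\cup L(X)$ is closed under taking parents in $G^*$, so its marginal is the product of its CPTs. By the definition of chains, a member of $\mathbf W$ with a parent in $C(X)$ lies in $C(X)\cup D(X)$. By (b), the marginal is therefore a function of $C(X)\cup R(X)$ times a function that does not involve $C(X)$. Thus $C(X)$ is independent of $\mathbf E_X$ given $R(X)$. Finally, $\mathbf U\subseteq C(X)\cup R(X)$. $\square$

## 4. Expressiveness of TBNs over a Given DAG

Our first theorem holds for every selection rule, including the sigmoid rule of Choi et al.

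**Theorem 1.** *The induced distribution of a TBN over $G$ is the distribution of a BN over $G^*$ with the same state spaces.*

**Proof.** We build the BN in an order compatible with $\prec$, and denote its distribution by $P'$. Regular nodes keep their CPTs.

At a testing node $X$, the CPTs already built determine $P'(\mathbf U\mid\mathbf r)$ for each instantiation $\mathbf r$ of $R(X)$ with positive probability. Apply the selection rule to this posterior. For each row $\mathbf u$ compatible with $\mathbf r$, use row $\mathbf u$ of the selected CPT as the distribution of $X$ given $\mathbf u,\mathbf r$. If $P'(\mathbf r)=0$, use any distribution.

Call a set of nodes *initial* if it contains the predecessors of its members. We claim that $P_{\mathbf e}(\mathbf s)=P'(\mathbf s)$ whenever $\mathbf s$ is an instantiation of an initial set $\mathbf S$ that is compatible with $\mathbf e$. Both sides are products of CPT entries of the nodes in $\mathbf S$.

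Use induction on $|\mathbf S|$, and let $X$ be maximal in $\mathbf S$. The claim holds for $\mathbf S\setminus\{X\}$ and for the set of predecessors of $X$. If $X$ is regular, we are done. If $X$ is testing and $P'(\mathbf e_X)=0$, both sides vanish. Otherwise the TBN applies its rule to $P'(\mathbf U\mid\mathbf e_X)$, which equals $P'(\mathbf U\mid\mathbf r)$ by Lemma 1(c). The two entries for $X$ then agree.

Taking $\mathbf S$ to be the set of all nodes proves the theorem. $\square$

The converse needs no additional states. It holds even if all hidden nodes are binary.

**Theorem 2.** *Fix the state spaces. Suppose that $R(X)\setminus\mathbf U$ has at most $k$ instantiations for every testing node $X$ with parents $\mathbf U$. Then, outside a set of parameters of Lebesgue measure zero, the distribution of every BN over $G^*$ is induced by a $k$-way TBN over $G$.*

**Proof.** Call a positive BN over $G^*$ *separating* if
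$$P(\mathbf u\mid\mathbf r)\neq P(\mathbf u\mid\mathbf r')\tag{2}$$
for every testing node $X$, every row $\mathbf u$ of $X$ in $G$, and all distinct instantiations $\mathbf r,\mathbf r'$ of $R(X)$ that are compatible with $\mathbf u$.

Given a separating BN, place the thresholds of row $\mathbf u$ between the numbers $P(\mathbf u\mid\mathbf r)$. Assign the distribution $P(X\mid\mathbf u,\mathbf r)$ to the interval that contains $P(\mathbf u\mid\mathbf r)$. Applied to this TBN, the construction in Theorem 1 returns the given BN.

After clearing denominators, each failure of (2) is a polynomial equation in the parameters. It suffices to show that none of these finitely many equations holds identically. So fix $X,\mathbf u,\mathbf r,\mathbf r'$. Let $\Delta$ be the set of nodes on which $\mathbf r$ and $\mathbf r'$ differ, and let $\mathbf K=R(X)\setminus\Delta$. Note that $\Delta\cap\mathbf U=\emptyset$.

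Take a shortest open walk from $X$ to $\Delta$, ending at $Z$. Its interior evidence nodes lie in $\mathbf K$. Delete from $G$ all edges incident to $\Delta\setminus\{Z\}$. In the remaining graph, $X$ and $Z$ are still d-connected given $\mathbf K$. By Fact 1, they are dependent given $\mathbf K$ in some positive BN over that graph.

Since $X$ is independent of its non-descendants given $\mathbf U$, the set $\mathbf U$ must also depend on $Z$ given $\mathbf K$. Hence $P(\tilde{\mathbf u}\mid\mathbf k,z)\ne P(\tilde{\mathbf u}\mid\mathbf k,z')$ for some compatible $\tilde{\mathbf u},\mathbf k$ and some $z\neq z'$.

Rename the states of each node so that $\tilde{\mathbf u}=\mathbf u$, and so that $(\mathbf k,z)$ and $(\mathbf k,z')$ are restrictions of $\mathbf r$ and $\mathbf r'$. The other nodes of $\Delta$ are isolated, so (2) holds. This BN is also a BN over $G^*$. $\square$

Theorems 1 and 2 show that, for any fixed state spaces, the closure of the set of induced distributions is exactly the set of BN distributions over $G^*$. In particular, $\mathcal T(G)$ is a dense subset of $\mathcal M(G^*)$.

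## 5. The Power of a Single Threshold

An original TBN offers two distributions per row, while $G^*$ may offer exponentially many. We first show that this difference cannot be removed by adding hidden states.

**Theorem 3.** *In the instrumental DAG, let $Y$ be the only testing node, and let $Z$ and $Y$ have $n$ states. The supremum of the left side of (1) is $\min(k,n)$ over $\mathcal T_k(G)$, and $n$ over $\mathcal M(G^*)$.*

**Proof.** The sum never exceeds $n$. Over $G^*$, it equals $n$ when $X=x$ and $Y=Z$ with certainty.

Let $\theta^1,\dots,\theta^k$ denote the alternatives in the rows of a $k$-way node $Y$. For every $z$,
$$P(x,y\mid z)\le\sum_hP(h)\sum_{j=1}^k\theta^j_{y\mid x,h}.$$
The right side does not depend on $z$, and its sum over $y$ is $k$.

For tightness, number the states of $Z$ and $Y$ from $1$ to $n$. Let $H$ be uniform on $\{0,1\}$, and let $P(x\mid z,h)=1-\delta zh$ for small $\delta>0$. Given $z$ and $x$, the posterior of each row $(x,h)$ is strictly monotone in $z$. So $k-1$ thresholds suffice to set $Y=\min(Z,k)$ whenever $X=x$. The sum is then at least $(1-\delta n)\min(k,n)$. $\square$

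A single threshold can thus impose extra inequalities. Our main theorem says that it never imposes an extra equation.

**Theorem 4.** *For every DAG $G$ and every choice of evidence and testing nodes, the following hold.*

*(a) A polynomial vanishes on $\mathcal T_2(G)$ if and only if it vanishes on $\mathcal M(G^*)$.*

*(b) The sets $\mathcal T_2(G)$, $\mathcal M(G^*)$ and $\mathcal N(G^*)$ coincide in a neighborhood of the uniform distribution.*

The difficulty is that the same parameters determine both the distribution and the outcomes of the tests. We separate these roles. We prescribe the outcomes, which makes the distribution a polynomial function of the parameters. We then show that this function reaches any given member of $\mathcal M(G^*)$ if negative parameters are allowed, and that the prescribed outcomes really occur on an open set of valid parameters.

Two of the ingredients are familiar from work on Bell inequalities. One is the use of hidden variables that guess the observations (Massar and Pironio, 2003). The other is the use of signed distributions (Al-Safi and Short, 2013; see Becsi and Hoban, 2026, for Bayesian networks).

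### 5.1 A Family of Networks with Prescribed Tests

Fix state spaces for all nodes, and call these states *values*. Let $\Gamma$ be the set of instantiations of $\mathbf E$. Let $\mathbf T$ be the set of testing nodes that have a hidden parent. By Lemma 1(a), only these nodes gain parents in $G^*$.

Enlarge the state of each hidden node $H$ so that it consists of:

- a value;
- a *key* $\alpha_H\in\Gamma$, which serves as a guess of the evidence;
- a set of *flags* $J_H\subseteq\mathbf T$;
- a copy of the states of its parents in $G$.

Copying is deterministic. Rows whose copies disagree have probability zero, so we fill them with a fixed distribution and ignore them. Any other row of a node $X$ specifies exactly the values of $O(X)$ and the values, keys and flags of $L(X)$.

For $X\in\mathbf T$, call a row *addressed to* an instantiation $\mathbf r$ of $R(X)$ if its values on $O(X)$ agree with $\mathbf r$ and all its keys restrict to $\mathbf r$. A row has at most one address.

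A parameter vector $p$ consists of the following distributions:

- $\pi_H$ on flag sets, for each hidden node $H$;
- $\kappa_{X\mid\mathbf u}$ on the values of $X$, for each node $X$ and row $\mathbf u$;
- $\kappa^+_{X\mid\mathbf u}$ on the values of $X$, for each addressed row.

It defines a BN $N_p$ over $G^*$. Keys are drawn uniformly and flags are drawn from $\pi_H$, all independently. The value of $X$ is drawn from $\kappa^+_{X\mid\mathbf u}$ if the current row $\mathbf u$ is addressed to the current instantiation of $R(X)$. Otherwise it is drawn from $\kappa_{X\mid\mathbf u}$.

Let $\Phi(p)$ be the marginal of $N_p$ on $\mathbf E$. This is a polynomial in $p$. We use the same formula to define $\Phi$ on the affine space $\mathcal A$ in which each distribution sums to one but may have negative entries.

**Lemma 2.** *There is an affine map $\iota$, from the parameters $\theta$ of BNs over $G^*$ on the fixed values into $\mathcal A$, such that $\Phi(\iota(\theta))$ is the marginal of $\theta$ on $\mathbf E$.*

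**Proof.** For $X\notin\mathbf T$, let $\kappa_{X\mid\mathbf u}$ be the distribution that $\theta$ assigns to the parent values in $\mathbf u$.

For $X\in\mathbf T$, let $\kappa_{X\mid\mathbf u}$ be the uniform distribution $\nu_X$. Suppose $\mathbf u$ is addressed to $\mathbf r$. If $X\in J_H$ for all $H\in L(X)$, let $\kappa^+_{X\mid\mathbf u}$ be the distribution that $\theta$ assigns to $\mathbf r$ and the parent values in $\mathbf u$. Otherwise let it be $\nu_X$.

For $I\subseteq\mathbf T$, let $s(I)$ be the number of instantiations of $\bigcup_{X\in I}R(X)$. By Möbius inversion, there are real numbers $\pi_H(J)$ with
$$\sum_{J\supseteq I}\pi_H(J)=s(I)\qquad\text{for all }I\subseteq\mathbf T.$$
They sum to $s(\emptyset)=1$. This defines $\iota(\theta)$.

Fix $\mathbf e$ and the hidden values, and let $\theta_X$ be the corresponding entry of $\theta$. Let $b_{H,X}$ be the indicator that $X\in J_H$ and $\alpha_H$ agrees with $\mathbf e$ on $R(X)$. A node $X\notin\mathbf T$ contributes the factor $\theta_X$ to $\Phi$. A node $X\in\mathbf T$ contributes
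$$\nu_X+(\theta_X-\nu_X)\prod_{H\in L(X)}b_{H,X}.$$

For any $I$, the signed average of $\prod_{X\in I}b_{H,X}$ over the key and flags of $H$ is $s(I)/s(I)=1$. Averages over different hidden nodes multiply. So expanding the product and averaging has the effect of replacing every $b_{H,X}$ by $1$. This leaves $\prod_X\theta_X$, and summing over the hidden values gives the marginal of $\theta$. $\square$

**Lemma 3.** *There is a nonempty open set $\mathcal U\subseteq\mathcal A$ of positive parameter vectors with $\Phi(\mathcal U)\subseteq\mathcal T_2(G)$.*

The proof is in Appendix A. It biases each evidence node slightly toward the keys it can see. The posterior of every addressed row then has a strict maximum at its address, and one threshold detects this maximum.

**Proof of Theorem 4(a).** Theorem 1 gives $\mathcal T_2(G)\subseteq\mathcal M(G^*)$. Conversely, let $f$ vanish on $\mathcal T_2(G)$, and let $\theta$ be any BN over $G^*$. Use its states as the values. By Lemma 3, the polynomial $f\circ\Phi$ vanishes on a nonempty open subset of $\mathcal A$, and hence on all of $\mathcal A$. By Lemma 2, $f$ vanishes at the marginal of $\theta$. $\square$

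Part (b) uses the same two lemmas and is proved in Appendix B.

## 6. The Constraints That Survive Testing

By Theorem 4 and Fact 2, the equality constraints of a TBN over $G$ are exactly the nested Markov constraints of $G^*$. We now work out some consequences.

### 6.1 Independence and Missing Edges

The first part of the next corollary is the counterpart, for induced distributions, of the soundness theorem of Shen et al. The second gives a necessary and sufficient condition for a form of the recovery studied by Huang and Darwiche.

**Corollary 1.** *Assume the ancestral order.*

*(a) $G$ and $G^*$ have the same d-separations among evidence nodes.*

*(b) Obtain $G'$ from $G$ by adding edges between evidence nodes, each leading to a testing node from one of its ancestors. Then $\mathcal M(G')$ lies in the closure of $\mathcal T(G)$ if and only if $G$ and $G'$ have the same d-separations among evidence nodes.*

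**Proof.** (a) The two DAGs have the same ancestor relation. By Lauritzen et al. (1990), it suffices to compare separation in the moral graphs of ancestral sets. A new moral edge joins two members of the family in $G^*$ of some $X\in\mathbf T$. In the moral graph of $X$ and its ancestors in $G$, the hidden set $C(X)$ is connected. By Lemma 1(a), each member of that family lies in $C(X)$ or is adjacent to it. So the new edge can be replaced by a path with a hidden interior, which no set of evidence nodes blocks.

(b) If the d-separations agree, the ends of an added edge cannot be d-separated in $G$ by evidence nodes. Hence $G'$ is a subgraph of $G^*$, and Theorem 2 applies.

Conversely, suppose the inclusion holds. By (a) and Theorem 1, all members of $\mathcal M(G')$ satisfy the independences that $G$ implies among evidence nodes. By Fact 1, these are d-separations of $G'$. Adding edges cannot create other d-separations. $\square$

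### 6.2 Verma Constraints and Bell Inequalities

**Corollary 2.** *Suppose $\prec$ orders $\mathbf E$ totally and every non-root evidence node is testing. Then the closure of $\mathcal T(G)$ consists of all distributions that factor as $\prod_{Y\in\mathbf E}P(Y\mid R(Y))$.*

**Proof.** By Lemma 1(c), each $Y\in\mathbf E$ is independent of $\mathbf E_Y$ given $R(Y)$ in any BN over $G^*$. This gives the factorization, which is preserved under limits. Conversely, any such product is the marginal of a BN over $G^*$ whose evidence nodes ignore their hidden parents. Now apply Theorem 2. $\square$

Consider the Verma graph, with binary evidence nodes $V_1\to V_2\to V_3\to V_4$ and a hidden parent of $V_2$ and $V_4$. In a BN, the sum $\sum_{v_2}P(v_2\mid v_1)P(v_4\mid v_1,v_2,v_3)$ does not depend on $v_1$. Testing removes this constraint, because $R(V_4)=\{V_1,V_2,V_3\}$. The only equality constraint left is the independence of $V_1$ and $V_3$ given $V_2$. The dimension rises from 11 to 13, even with a single threshold per row.

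Other Verma constraints survive. Take edges $V_2\to V_4\to V_5$, and give a separate hidden parent to each of the pairs $\{V_1,V_2\}$, $\{V_2,V_3\}$ and $\{V_3,V_5\}$. Here $G^*=G$ even if all five evidence nodes are testing. Every TBN with $P(v_4\mid v_2)>0$ therefore satisfies
$$\sum_{v_2}\frac{P(v_1,\dots,v_5)}{P(v_4\mid v_2)}=P(v_1)\,q(v_3,v_5\mid v_4)$$
for some $q$.

This constraint does not follow from d-separation. It fails when $V_1,\dots,V_4$ are independent uniform bits and $V_5=V_1\oplus V_3$. That distribution respects every d-separation, since no two of $V_1,V_3,V_5$ are separated by a set of evidence nodes containing the third.

The Bell graph $X\to A\leftarrow H\to B\leftarrow Y$, with $H$ hidden, also has $G^*=G$. So TBNs obey all its Bell inequalities, under every selection rule. This depends on the ancestral order. If we set $A\prec B$, a testing node $B$ gains the parents $A$ and $X$. The induced distribution can then violate even the independence of $B$ and $X$.

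### 6.3 The Gain in Dimension

**Corollary 3.** *For every $m\geq1$ there is a DAG $G$ with $3m+1$ nodes, at most two parents per node, binary evidence and one testing node, such that $\mathcal M(G)$ has dimension $O(m^2)$ while $\mathcal T_2(G)$ contains a manifold of dimension $2^{m+1}$.*

**Proof.** Take evidence nodes $Z_1,\dots,Z_{m+1}$ and $W_1,\dots,W_m$. Give each pair $\{Z_i,Z_{i+1}\}$ a hidden parent. Add the edges $Z_i\to W_i$ for $i\le m$ and the path $W_1\to\dots\to W_m\to Z_{m+1}$. Let $Z_{m+1}$ be testing.

A member of $\mathcal M(G)$ is the product of the CPTs of the $W_i$ and a distribution $q(z_1,\dots,z_{m+1}\mid w_m)$. By inclusion and exclusion, $q$ is determined by the probabilities that $Z_i=1$ for all $i\in I$, as $I$ ranges over index sets. Each such probability factors over the maximal intervals of $I$, since these share no hidden parent. There are $O(m^2)$ intervals, so $\mathcal M(G)$ lies in the image of a polynomial map of $O(m^2)$ variables.

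On the other hand, $R(Z_{m+1})=\{Z_1,\dots,Z_m,W_m\}$. Let all evidence nodes other than $Z_{m+1}$ be independent and uniform. By Theorem 4(b), the $2^{m+1}$ probabilities $P(Z_{m+1}=1\mid z_1,\dots,z_m,w_m)$ can vary freely near $1/2$ within $\mathcal T_2(G)$. $\square$

## 7. Conclusion

Under hard evidence, a testing node acts as a regular node with its requisite observations added as parents. With several thresholds, this description is exact up to closure. With one threshold and enough hidden states, it is exact for equality constraints and near the uniform distribution. A modeler can therefore read from $G^*$ which assumptions remain in force after nodes are made testing.

We have not described all the inequalities that a single threshold imposes far from the uniform distribution. The hidden state spaces in Theorem 4 are large, and we do not know how far they can be reduced. The corresponding characterization for soft evidence also remains open.

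## Appendix A. Realizing the Prescribed Tests

We prove Lemma 3. For an evidence node $Y$ and $\mathbf e,\alpha\in\Gamma$, define
$$g_Y(\mathbf e,\alpha)=\mathbf 1[\mathbf e\text{ and }\alpha\text{ agree on }O(Y)]\,\Big(\mathbf 1[\mathbf e\text{ and }\alpha\text{ agree on }Y]-\frac1{n_Y}\Big).$$
For a nonempty set $S$ of hidden nodes, let $g_Y(\mathbf e,S)$ equal $g_Y(\mathbf e,\alpha)$ if all keys in $S$ equal $\alpha$, and $0$ if they are not all equal.

Define $p_0\in\mathcal A$ as follows. Flags and hidden values are uniform, and $\kappa^+=\kappa$. An evidence node $Y$ has the entries
$$\kappa_Y=\frac1{n_Y}\Big(1+\varepsilon\sum_{\emptyset\ne S\subseteq L(Y)}g_Y(\mathbf e,S)\Big).\tag{3}$$
This expression depends only on the row and the value of $Y$. It sums to one over that value, and it is positive for a small enough $\varepsilon>0$.

Fix $X\in\mathbf T$ and a row $\mathbf u$ addressed to $\mathbf r_0$. We claim that in $N_{p_0}$,
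$$P(\mathbf u\mid\mathbf r)<P(\mathbf u\mid\mathbf r_0)\qquad\text{for all }\mathbf r\ne\mathbf r_0.\tag{4}$$

**Expanding the likelihood.** Fix the keys of some hidden nodes, which we call *pinned*. The probability of $\mathbf e_X$ given the pinned keys is the average of $\prod_{Y\in\mathbf E_X}\kappa_Y$ over the other keys. Expand this product using (3). Each term is a positive multiple of $\prod_{Y\in I}g_Y(\mathbf e,S_Y)$ for some $I\subseteq\mathbf E_X$.

Within a term, merge overlapping sets $S_Y$ into *blocks*. The average factors over the blocks, and the keys in a block must be equal for the term to be nonzero. There are three cases.

1. A block with no pinned node contributes zero. To see this, take the topologically last $Y$ whose set $S_Y$ lies in the block. The $Y$-coordinate of the common key occurs only in $g_Y$, which averages to zero over that coordinate.
2. A block with two different pinned keys contributes zero.
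3. Any other block contributes a positive constant times the product of its factors $g_Y(\mathbf e,\alpha)$, where $\alpha$ is its pinned key.

If nothing is pinned, only the empty term survives. So $P(\mathbf e_X)$ is uniform.

Now pin the keys of $L(X)$ as in $\mathbf u$. In a surviving term every block meets $L(X)$, so $I\subseteq D(X)$. By Lemma 1(a), each $g_Y$ in the term involves only coordinates in $R(X)$, where all pinned keys equal $\mathbf r_0$. Flags and hidden values are independent of the keys and the evidence. Bayes' rule therefore gives
$$P(\mathbf u\mid\mathbf r)=\mathbf 1[\mathbf r\text{ and }\mathbf r_0\text{ agree on }O(X)]\sum_{I\subseteq D(X)}c_I\prod_{Y\in I}g_Y(\mathbf r,\mathbf r_0),$$
where the coefficients $c_I\ge0$ do not depend on $\mathbf r$, and $c_\emptyset>0$. Since $|g_Y(\mathbf r,\mathbf r_0)|\le1-1/n_Y=g_Y(\mathbf r_0,\mathbf r_0)$, every term is maximized at $\mathbf r_0$.

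**Strictness.** Let $\mathbf r\neq\mathbf r_0$. If they differ on $O(X)$, then (4) is immediate. Otherwise, by Lemma 1(a), there is a chain $X=Y_0,\dots,Y_l$ such that they differ on $\{Y_l\}\cup O(Y_l)$. Take a shortest such chain, and choose $H_i\in L(Y_{i-1})\cap L(Y_i)$. By minimality, the $Y_i$ are distinct and $H_2,\dots,H_l\notin L(X)$.

Let $I=\{Y_1,\dots,Y_l\}$. Consider the term with $S_{Y_i}=\{H_i,H_{i+1}\}$ for $i<l$ and $S_{Y_l}=\{H_l\}$. It has one block with exactly one pinned node, so $c_I>0$.

At $\mathbf r$, the factors for $Y_1,\dots,Y_{l-1}$ are positive by minimality, and the factor for $Y_l$ is at most zero. At $\mathbf r_0$, all these factors are positive. This proves (4).

**Choosing thresholds.** Give each addressed row a positive threshold strictly below $P(\mathbf u\mid\mathbf r_0)$ and strictly above every other $P(\mathbf u\mid\mathbf r)$. By continuity, these finitely many inequalities hold in $N_p$ for all $p$ in an open neighborhood $\mathcal U$ of $p_0$. We may take $\mathcal U$ to contain only positive vectors.

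For $p\in\mathcal U$, form a TBN over $G$ that draws keys, flags and copies as $N_p$ does. An addressed row uses $\kappa^+$ if its threshold is reached, and $\kappa$ otherwise. Every other row always uses $\kappa$. By induction along $\prec$, the construction in Theorem 1 returns $N_p$ when applied to this TBN. Hence $\Phi(p)\in\mathcal T_2(G)$. $\square$

## Appendix B. Exactness Near the Uniform Distribution

We prove Theorem 4(b). Let $d$ be the dimension of $\mathcal N(G^*)$. We will find $p\in\mathcal U$ at which $\Phi(p)$ is uniform and the derivative of $\Phi$ has rank at least $d$.

Identify the states of each evidence node $Y$ with $\mathbb Z_{n_Y}$, so that $\Gamma$ is an abelian group. The *support* of a character of $\Gamma$ is the set of coordinates on which it is nontrivial. By Fact 2, $d$ is the number of characters whose support is a parameterizing set of $G^*$.

Write $O^*$ for the sets $O$ computed in $G^*$. The sets $L$ are the same in both graphs.

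**A BN of full rank.** Define a BN $\theta^\circ$ over $G^*$ as follows. Each hidden node holds a uniform key and a copy of its parents' states. Each evidence node uses (3), with $O^*$ in place of $O$, and is uniform in rows whose copies disagree. We show that the map from parameters to marginals has rank at least $d$ at $\theta^\circ$. Rank is unchanged by allowing complex directions.

Let $\omega$ be a character whose support is a parameterizing set, and let $B$ be the corresponding connected set from Fact 2. Following the decomposition of parameterizing sets in Evans (2018, Section 3), write
$$\omega=\prod_{Y\in B}\chi_Y,$$
where the support of $\chi_Y$ contains $Y$ and lies in $\{Y\}\cup O^*(Y)$. To do so, choose the $Y$-coordinate of $\chi_Y$ to be nontrivial, and equal to that of $\omega$ if $Y\notin O^*(B)$. Then, for each $Z\in O^*(B)$, correct the product by adjusting the $Z$-coordinate of one $\chi_Y$ with $Z\in O^*(Y)$.

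Pick $Y_0\in B$ and let $\chi=\omega/\chi_{Y_0}$. If $B=\{Y_0\}$, let $\psi=1$. Otherwise, let $\psi=\chi(\alpha)$ when all keys in $L(Y_0)$ equal $\alpha$, and $\psi=0$ when they differ. Perturb the CPT of $Y_0$ in the direction $\chi_{Y_0}(\mathbf e)\psi$, which sums to zero over the value of $Y_0$. The derivative of the marginal is $\chi_{Y_0}(\mathbf e)F(\mathbf e)$, where
$$F(\mathbf e)=\mathbb E_{\text{keys}}\Big[\psi\prod_{Y\in\mathbf E\setminus\{Y_0\}}\kappa_Y\Big].$$
Shifting all keys by $\mathbf e$ shows that $F(\mathbf e)=\chi(\mathbf e)F(\mathbf 0)$. So the derivative is $F(\mathbf 0)\,\omega$.

Expand $F(\mathbf 0)$ using (3). As a function of the keys, every factor has nonnegative Fourier coefficients. This holds because equality of keys is the indicator of a subgroup, and $g_Y(\mathbf 0,\cdot)$ is a positive multiple of the sum of all characters whose support contains $Y$ and lies in $\{Y\}\cup O^*(Y)$. Hence every term has a nonnegative average.

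If $B=\{Y_0\}$, the empty term is positive. Otherwise, take the term with $I=B\setminus\{Y_0\}$ and $S_Y=L(Y)$. Since $B$ is connected, this term forces all keys in $L(B)$ to be equal. Its average is a positive multiple of $\mathbb E_\alpha[\chi(\alpha)\prod_{Y\in I}g_Y(\mathbf 0,\alpha)]$. This is positive because $\overline{\chi_Y}$ occurs in $g_Y(\mathbf 0,\cdot)$ for each $Y\in I$.

Thus $F(\mathbf 0)>0$, and the image of the derivative contains $d$ distinct characters, which are linearly independent.

**Moving into $\mathcal U$.** Apply Section 5.1 with the states of $\theta^\circ$ as the values, and let $p_1=\iota(\theta^\circ)$. By Lemma 2 and the chain rule, the derivative of $\Phi$ has rank at least $d$ at $p_1$. Along the line $p_t=(1-t)p_0+tp_1$, some $d\times d$ minor is therefore a nonzero polynomial in $t$. Choose a small $t$ at which this minor is nonzero and $p_t\in\mathcal U$.

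Let $\Gamma$ act by shifting all evidence values and all keys simultaneously, including those stored inside values and copies. This action shifts the address of a row by the same amount. Both $p_0$ and $p_1$ are invariant under it, and hence so is $p_t$. So $\Phi(p_t)$ is invariant under all shifts and must be uniform.

Finally,
$$\Phi(\mathcal U)\subseteq\mathcal T_2(G)\subseteq\mathcal M(G^*)\subseteq\mathcal N(G^*).$$
Near the uniform distribution, the last set is a manifold of dimension $d$, and $\Phi$ is a submersion into it at $p_t$. Thus $\Phi(\mathcal U)$ contains a neighborhood of the uniform distribution in $\mathcal N(G^*)$, and all four sets coincide there. $\square$
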